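\documentclass{amsart}
\usepackage{amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\allowdisplaybreaks[1]

\begin{document}

\title[The Extremal Case of Garsia's Inequality]
{The Brownian Bridge Is Extremal in Garsia's Permutation Inequality for Every $p\geq 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that real numbers with sum zero are added in uniformly random order. We show that for every real
$p\geq 2$ the $p$th moment of the largest \emph{absolute} partial sum is at most the corresponding moment for a
Brownian bridge with the same quadratic variation. This determines the best constant in Garsia's inequality for
all $p\geq 2$; for $p=2$ it is $\pi^2/12$. The proof rests on a two-barrier reflection principle that needs no symmetry
of the summands and on an overshoot inequality for sampling without replacement. The same tools give the best
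constant, $\pi^2/6$, for the second moment of the range. They also show that twice Catalan's constant is the best constant in the
$L^2$ maximal inequality for sums of independent, identically distributed, symmetric random variables.
\end{abstract}

\maketitle

\section{Introduction: Which Population Is the Worst?}

Take real numbers $x_1,x_2,\ldots,x_n$ with sum zero, list them in uniformly random order as $X_1,X_2,\ldots,X_n$, and put
$$
S_k=X_1+\cdots+X_k,\qquad K=\max_{0\leq k\leq n}|S_k|,\qquad B=x_1^2+\cdots+x_n^2 .
$$
Garsia's inequality says that $EK^p\leq C_pB^{p/2}$. The case $p=2$ is the reason that every orthogonal series with
square-summable coefficients has a rearrangement that converges almost everywhere (Garsia (1964, 1970)).
Pozdnyakov and Steele (2012) derive this case from martingales, and they recount the history of its constant, from
Garsia's values $9$ and $16$ to the value $2$ of Chobanyan (1994). Their account leaves one with a natural question.
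When $B$ is given, which population makes the partial sums wander the farthest?

There is an obvious candidate. If half of the $x_i$ are $1$ and half are $-1$, then the rescaled walk converges to
a Brownian bridge $W^\circ$ (Billingsley (1968, Theorem 24.1)), and $\sup|W^\circ|$ has Kolmogorov's distribution, with moments
\begin{equation}\label{eq:kappa}
\kappa_p=E\sup_{0\le t\le 1}|W^\circ_t|^p=2^{1-p/2}\,\Gamma(1+p/2)\,\eta(p),
\qquad \eta(p)=\sum_{k\geq1}\frac{(-1)^{k+1}}{k^p}.
\end{equation}
Fatou's lemma therefore gives $C_p\geq\kappa_p$. We prove that for $p\geq2$ no population does worse, however small or lopsided it is:
$$
EK^p\leq\kappa_pB^{p/2}\qquad\text{for every zero-sum population and every real }p\geq2 .
$$

The difficulty lies in the absolute value. The alternating series in \eqref{eq:kappa} comes from repeated reflection between
two barriers. A general population cannot be reflected, and its walk jumps across the barriers instead of touching them. Moreover, half
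of the terms of the series are negative, so upper bounds for one barrier do not suffice.

We first develop three tools. Section \ref{sec:reflect} recovers the alternating series up to an error caused by a single overshoot.
Section \ref{sec:cycles} shows exactly how much the overshoots lower the main term, and Section \ref{sec:lorden} bounds the
overshoots. In Sections \ref{sec:two} and \ref{sec:p} we check that the saving pays for the error. We then apply the same tools to
the range and to sums with random signs.

\section{Ladders and Blocks}\label{sec:ladders}

Two conventions are in force until Section \ref{sec:signs}. Our inequalities are continuous in the $x_i$, so we assume that
$n\geq2$ and that no nonempty proper subset of the population sums to zero. We also multiply the whole population by a single
fair random sign. This affects neither $K$ nor the range, and it gives the three walks $(S_k)$, $(-S_k)$, and $(S_{n-k})$ the same law.

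Put $M=\max_{0\leq k\leq n}S_k$ and $N=\max_{0\leq k\leq n}(-S_k)$. The successive record values
$0=h_0<h_1<\cdots<h_r=M$ of the walk form its \emph{ladder}, and we write
$$
d_j=h_j-h_{j-1},\qquad Q=\sum_{j=1}^r d_j^2,\qquad h(y)=\min\{h_j:h_j>y\}\quad(0\leq y<M).
$$
Each ladder step $d_j$ is at most the summand that sets the record, so $Q\leq B$. The backward walk $(S_{n-k})$ also has maximum $M$,
and we mark the quantities that belong to its ladder with a tilde.

Call a string of members of the population a \emph{rising block} if its sum is positive and all of its proper nonempty initial
sums are negative. Call it a \emph{falling block} if its sum is negative and all of its proper nonempty final sums are positive.
When $M>0$, cutting at the record times of the two ladders splits the ordering into $r$ rising blocks, with sums $d_j$, followed by
$\tilde r$ falling blocks, with sums $-\tilde d_j$. Conversely, any partition of the population into $r$ rising and $\tilde r$ falling blocks
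arises from exactly $r!\,\tilde r!$ orderings. Thus, given the sign and the unordered collection of blocks, the two ladders take their steps in
independent, uniformly random orders. We write $E_0$ for this conditional expectation, under which $M$ and $Q$ are constants.
When $M=0$ the ladders are empty and contribute nothing to the errors estimated below.

\section{Reversal in Place of Reflection}\label{sec:reflect}

Place barriers at $u>0$ and $-v<0$, avoiding the finitely many possible values of the partial sums. For $y\geq0$ define the square wave
$$
\omega_{u,v}(y)=\begin{cases}1&\text{if } y \bmod (u+v)\in[u,u+v),\\ 0&\text{otherwise},\end{cases}
$$
and note that $\omega_{u,v}(y+u)=1-\omega_{v,u}(y)$. Let $\tau$ be the time at which the walk first leaves $[-v,u]$, and let $A_{u,v}$ be the event that
it leaves through the top. On this event $S_\tau=h(u)$.

On $A_{u,v}$, reverse the order of $X_{\tau+1},\ldots,X_n$. This is a measure-preserving involution of $A_{u,v}$, and, since $S_n=0$, it
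replaces $S_{\tau+j}$ by $h(u)-S_{n-j}$. The greatest depth of the new walk from time $\tau$ onward is therefore $M-h(u)$. Depths reached
before $\tau$ are less than $v$, and $\omega_{v,u}$ vanishes on $[0,v)$, so
$$
E[\omega_{v,u}(N);A_{u,v}]=E[\omega_{v,u}(M-h(u));A_{u,v}].
$$
Since $1=\omega_{u,v}(M)+\omega_{v,u}(M-u)$ on $A_{u,v}$, it follows that
$$
P(A_{u,v})=E[\omega_{u,v}(M)+\omega_{v,u}(N);A_{u,v}]+\varepsilon(u,v),
$$
where
\begin{equation}\label{eq:eps}
\varepsilon(u,v)=E\big[\omega_{v,u}(M-u)-\omega_{v,u}(M-h(u));\,A_{u,v}\big].
\end{equation}
The same argument applied to $(-S_k)$ takes care of exits through the bottom. If there is no exit, then $\omega_{u,v}(M)=\omega_{v,u}(N)=0$.
Adding the cases, and recalling that $N$ has the law of $M$, we get our first tool.

\begin{lemma}[Reflection Principle for Permutations]\label{lm:reflect}
For all $u,v>0$ outside a finite set,
$$
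P(M>u\text{ or }N>v)=E\omega_{u,v}(M)+E\omega_{v,u}(M)+\varepsilon(u,v)+\varepsilon(v,u).
$$
\end{lemma}

For steps $\pm1$ this is essentially the formula of Gnedenko and Korolyuk (1951), and reversal of the steps is the familiar duality of
fluctuation theory (Feller (1971, Chapter XII)). The useful feature of \eqref{eq:eps} is that it involves only the first overshoot,
no matter how often the walk crosses the strip.

\section{An Identity from Splitting and Merging Cycles}\label{sec:cycles}

The next lemma accounts exactly for the effect of the ladder steps on the law of $M$.

\begin{lemma}[Ladder Identity]\label{lm:identity}
For every function $g$ on $[0,\infty)$,
\begin{equation}\label{eq:identity}
B\,Eg(M)=E\Big[(Q+\tilde Q)\,g(M)+2\sum_{i,j}d_i\tilde d_j\,g\big(\max(h_{i-1},\tilde h_{j-1})\big)\Big].
\end{equation}
In particular, the choice $g=1$ gives
\begin{equation}\label{eq:square}
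E(M^2+Q)=B/2 .
\end{equation}
\end{lemma}

\begin{proof}
Fix the sign of the population. Let $\rho$ be a uniform permutation of $\{1,\ldots,n\}$, and for each cycle $c$ of $\rho$ put
$s_c=\sum_{i\in c}x_i$. A cycle with $s_c>0$ is a cyclic arrangement of rising blocks in exactly one way: repeat the cycle periodically in both
directions and cut at the record times. In the same way, a cycle with $s_c<0$ is a cyclic arrangement of falling blocks. Hence a partition into $r$
rising and $\tilde r$ falling blocks arises from exactly $r!\,\tilde r!$ permutations $\rho$, which is the count we found for orderings. The permutations left over are
the $n$-cycles, and they correspond to the orderings with $M=0$.

We may therefore suppose that $\rho$ has the same blocks as the walk and that, given the blocks, its cycles come from independent uniform permutations
of the rising blocks and of the falling blocks. In particular, $M=\sum_c\max(s_c,0)$.

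Now $\sum_{i\neq j}x_ix_j=-B$. Multiplication by the transposition $(i\,j)$ is a bijection from the permutations in which $i$ and $j$ lie in
different cycles to those in which they share a cycle, and it merges the two cycles. Consequently,
$$
-B\,Eg(M)=E\sum_{c\neq c'}s_cs_{c'}\,\big[g(M)+g(M_{c,c'})\big],
$$
where the sum is over ordered pairs and $M_{c,c'}$ is the value of $M$ after the merger. We have $M_{c,c'}=M$ if $s_c$ and $s_{c'}$ have the same sign, and
$M_{c,c'}=\max(M-|s_c|,M-|s_{c'}|)$ otherwise. The sum of $s_cs_{c'}$ over all pairs is $-\sum s_c^2$, and the sum over pairs of like sign is $2M^2-\sum s_c^2$. Thus
\begin{equation}\label{eq:merge}
B\,Eg(M)=2E\Big[g(M)\Big(\sum_cs_c^2-M^2\Big)+\sum_{s_c>0>s_{c'}}s_c|s_{c'}|\,g(M_{c,c'})\Big].
\end{equation}

The rising blocks outside the cycle of a given rising block form a uniformly chosen set whose size is uniform on $\{0,\ldots,r-1\}$.
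The same is true of the blocks that precede it in the ladder. Hence, for any function $f$,
$$
E_0\sum_{s_c>0}s_cf(M-s_c)=E_0\sum_id_if(h_{i-1}),
$$
and similarly for the negative cycles. By conditional independence, the last sum in \eqref{eq:merge} has the same mean as the double sum in \eqref{eq:identity}.
The choice $f(y)=M-y$ gives $E_0\sum_{s_c>0}s_c^2=(M^2+Q)/2$, so $E_0\sum_cs_c^2-M^2=(Q+\tilde Q)/2$, and \eqref{eq:identity} follows.
\end{proof}

The representation of $M$ by cycles is the Bohnenblust--Spitzer lemma (Spitzer (1956)), and the use of transpositions is borrowed from
Stein's method, as in Bolthausen (1984). One can view \eqref{eq:square} as an analog for bridges of the squaring argument of Kingman (1962).

\section{An Overshoot Inequality for Sampling without Replacement}\label{sec:lorden}

In this section $d_1,\ldots,d_r$ are any positive numbers in uniformly random order, with partial sums $h_j$, total $M$, and sum of squares $Q$.
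For $0<\theta<1$ and $0\leq a\leq M$, we measure the distance from $a$ to the ladder by
$$
T_\theta(a)=\min_j\gamma(h_j-a),\qquad\text{where }\gamma(y)=\max\Big(\frac{y}{1-\theta},\frac{-y}{\theta}\Big).
$$
Over a step of length $d$, the graph of $T_\theta$ is a triangle of height $d$, so $\int_0^MT_\theta=Q/2$. If $a$ is not a ladder height, then
$T_\theta(a)$ tends to the overshoot $h(a)-a$ as $\theta\to0$.

For independent, identically distributed steps, Lorden (1970) bounded the mean overshoot by $Ed^2/Ed$, and this suggests the bound $Q/M$ here.
That guess is false. If there is one step of length $1$ and many tiny steps of total length $1/2$, then $ET_{1/2}(M/2)$ is close to $3/4$, while $Q/M$ is close to $2/3$.
A correction of second order repairs it.

\begin{lemma}[Overshoot Inequality]\label{lm:lorden}
If $\Lambda>0$ and $\Lambda(M-\Lambda)\geq Q$, then $ET_\theta(a)\leq\Lambda$ for all $0<\theta<1$ and all $0\leq a\leq M$.
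\end{lemma}

\begin{proof}
Scale so that $\Lambda=1$, and drop the subscript $\theta$. Put $w_j=\min(d_j,1)$, and call a step \emph{short} if $d_j<1$ and \emph{long} otherwise. If all steps are short, then $T<1$,
so we may assume that there is a long step.

We begin with a cyclic form of Lorden's subadditivity argument. Extend the ladder periodically. Since $\gamma$ is subadditive, we have
$T(h_j+a)\leq T(h_j+a+s)+\gamma(s)$ for all $s$. Integrate over $-\theta w_j<s<(1-\theta)w_{j+1}$ and sum over one period. The intervals traced by
$h_j+a+s$ are disjoint modulo $M$, so
$$
\sum_{j=1}^r\big(\theta w_j+(1-\theta)w_{j+1}\big)\,T(h_j+a)\leq\frac12\sum_{j=1}^r(d_j^2+w_j^2).
$$
Cyclic shifts preserve the law of the order, so every term on the left has the same mean as $(\theta w_r+(1-\theta)w_1)T(a)$.
For the rest of the proof we index the steps by fixed labels instead of by positions, and we put
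$$
z_j=(1-\theta)E[T(a)\mid \text{step $j$ is first}]+\theta E[T(a)\mid\text{step $j$ is last}].
$$
Then $\sum z_j=rET(a)$, and we have just shown that $\sum w_jz_j\leq\frac12\sum(d_j^2+w_j^2)$. Since $\frac12(d_j^2+w_j^2)-w_j\leq d_j^2-d_j$, we get
\begin{equation}\label{eq:cyclic}
\sum_jw_j(z_j-1)\leq\sum_j(d_j^2-d_j).
\end{equation}
This holds for every collection of steps, since we have not yet used the hypothesis.

It remains to remove the weights $w_j$, and we do this by deleting short steps one at a time. Fix a long step $j_0$. For any set $C$ of steps that contains all the long ones, put
$$
y(C)=\sum_{j\notin C}w_j(1-w_j),\qquad \Pi_C(t)=\prod_{j\in C,\,j\neq j_0}(1-w_jt),\qquad\Phi(C)=\int_0^1\Pi_C(t)\,dt .
$$
Let $\sum'$ denote a sum over the short steps of $C$. We have
\begin{align}
{\sum}'w_j\Phi(C\setminus j)&\leq-\int_0^1\Pi_C'(t)\,dt\leq1,\label{eq:Phi1}\\
|C|\,\Phi(C)-{\sum}'(1-w_j)\Phi(C\setminus j)&=\int_0^1\big[\Pi_C(t)-(1-t)\Pi_C'(t)\big]\,dt=1.\label{eq:Phi2}
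\end{align}
We claim that, for the ladder built from the steps of $C$ alone,
\begin{equation}\label{eq:induct}
ET(a)\leq1+\Phi(C)\,y(C)\qquad\text{for all }0\leq a\leq\sum_{j\in C}d_j .
\end{equation}
The lemma is the case in which $C$ contains all the steps.

We use induction on the number of short steps in $C$. Suppose that a short step $j$ comes first or last. Either it covers $a$, and then $T(a)<1$, or else $T(a)$ is a value of the
distance function for a random ordering of $C\setminus j$. In both cases the induction hypothesis gives
$z_j-1\leq\Phi(C\setminus j)(y(C)+w_j)$. The hypothesis of the lemma says that $Q-M\leq-1$, so the right side of \eqref{eq:cyclic} for the set $C$ is at most $y(C)-1$. Therefore
\begin{align*}
|C|\,(ET(a)-1)&=\sum_{j\in C}w_j(z_j-1)+{\sum}'(1-w_j)(z_j-1)\\
&\leq y(C)-1+{\sum}'(1-w_j)\Phi(C\setminus j)\big(y(C)+w_j\big)
\leq|C|\,\Phi(C)\,y(C),
\end{align*}
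where the last step uses \eqref{eq:Phi1} and \eqref{eq:Phi2}. When $C$ has no short steps, the primed sums are empty and the same computation starts the induction. This proves \eqref{eq:induct}.
\end{proof}

\section{The Best Constant in Garsia's Inequality}\label{sec:two}

We return to the walk and take $u=v=\lambda$ in Lemma \ref{lm:reflect}. Since $\omega_{\lambda,\lambda}(M)=1$ just when $\lfloor M/\lambda\rfloor$ is odd, integration against
$p\lambda^{p-1}d\lambda$ gives
$$
EK^p=2\eta(p)EM^p+2\int_0^\infty p\lambda^{p-1}\varepsilon(\lambda,\lambda)\,d\lambda .
$$
The difference inside \eqref{eq:eps} can be positive only if $k=\lfloor M/\lambda\rfloor$ is even, $k\geq2$, and $M-h(\lambda)<(k-1)\lambda$.
In that case put $t=M-k\lambda$. We have $0\leq t<M/(k+1)$, and there is no ladder height in the interval
$$
(\lambda,\lambda+t]=\big(M/k-t/k,\ M/k+(1-1/k)t\big].
$$
Hence $t\leq T_{1/k}(M/k)$, and the integral of $p\lambda^{p-1}$ over the offending $\lambda$ is at most
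\begin{equation}\label{eq:bad}
\sum_{k=2,4,\ldots}\frac{p}{k^p}\int_0^{\min(T_{1/k}(M/k),\,M/(k+1))}(M-t)^{p-1}\,dt .
\end{equation}
Each term is a concave, nondecreasing function of $T_{1/k}(M/k)$. Define $\delta$, $\delta_0$, and $b$ by
$$
\delta=Q/M^2,\qquad\delta_0=\min(\delta,2/9),\qquad b(1-b)=\delta_0,\quad 0<b\leq1/3 .
$$
If $\delta\leq2/9$, then Lemma \ref{lm:lorden} and Jensen's inequality let us replace each $T_{1/k}(M/k)$ by $bM$ when we apply $E_0$ to \eqref{eq:bad}. If $\delta>2/9$, the replacement is
legitimate because $b=1/3\geq1/(k+1)$. Writing $k=2j$, we find that for $p\geq2$
\begin{equation}\label{eq:master}
EK^p\leq2\eta(p)EM^p+2^{1-p}p\,E\big[M^pJ_p(b)\big],
\end{equation}
where
$$
J_p(b)=\sum_{j\geq1}\frac1{j^p}\int_0^{\min(b,\,1/(2j+1))}(1-t)^{p-1}\,dt .
$$

\begin{lemma}\label{lm:J}
For $p=2$ and $p=3$ we have $J_p(b)\leq\zeta(p)\,b(1-b)$ when $0\leq b\leq1/3$.
\end{lemma}

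\begin{proof}
First let $b\leq1/5$. For these two values of $p$ we have $\int_0^b(1-t)^{p-1}dt=b(1-b)+b^p/p$, so we must show that
\begin{equation}\label{eq:tail}
\int_0^b(1-t)^{p-1}\sum_{j\geq m(t)}j^{-p}\,dt\geq\zeta(p)\,b^p/p,
\end{equation}
where $m=m(t)$ is the least integer with $1/(2m+1)<t$. Here $m\geq3$ and $t\leq1/(2m-1)$, so the trapezoid rule for convex functions gives
$$
\sum_{j\geq m}\frac1{j^2}\geq\frac1m+\frac1{2m^2}\geq\frac{35}{18}\,t\qquad\text{and}\qquad
\sum_{j\geq m}\frac1{j^3}\geq\frac1{2m^2}+\frac1{2m^3}\geq\frac{11}6\,t^2 .
$$
We also have $\int_0^bt(1-t)\,dt\geq\frac{13}{15}\,b^2/2$ and $\int_0^bt^2(1-t)^2dt\geq\frac7{10}\,b^3/3$. Since
$\frac{35}{18}\cdot\frac{13}{15}>1.68>\zeta(2)$ and $\frac{11}6\cdot\frac7{10}>1.28>\zeta(3)$, we get \eqref{eq:tail}.

On $[1/5,1/3]$ only the first term of $J_p$ varies, so $J_p''\geq-2$ and $J_p(b)-\zeta(p)b(1-b)$ is convex. It is thus enough to check $b=1/3$, where $J_p=2^p(1-\eta(p))/p$. We find
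$J_2(1/3)<0.356<\frac29\zeta(2)$ and $J_3(1/3)<0.263<\frac29\zeta(3)$.
\end{proof}

For $p=2$ the lemma gives $M^2J_2(b)\leq\zeta(2)Q$. Since $2\eta(2)=\zeta(2)$, the bound \eqref{eq:master} becomes $EK^2\leq\zeta(2)E(M^2+Q)$, and by \eqref{eq:square} this is $\zeta(2)B/2=\kappa_2B$.

\begin{theorem}[Sharp Garsia Inequality]\label{th:two}
If $x_1,\ldots,x_n$ are real and have sum zero, then
$$
\frac1{n!}\sum_\sigma\max_{1\leq k\leq n}\Big|\sum_{i=1}^kx_{\sigma(i)}\Big|^2\leq\frac{\pi^2}{12}\sum_{i=1}^nx_i^2,
$$
and no smaller constant works for all $n$.
\end{theorem}

The argument has little to spare. As $b\to0$ the two sides of Lemma \ref{lm:J} agree to first order, so the loss of any constant factor in Lemma \ref{lm:lorden} would have spoiled it.

\section{Higher Moments}\label{sec:p}

Now let $p=2+q$ with $q>0$, and scale so that $B=2$. Our goal is then the bound $EK^p\leq2\eta(p)\Gamma(1+p/2)$. We need a replacement for \eqref{eq:square}, and we get it from Lemma \ref{lm:identity} with
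$$
g(y)=e^{y^2}\int_y^\infty pt^{p-1}e^{-t^2}dt=\frac p2\int_0^\infty(y^2+s)^{q/2}e^{-s}\,ds .
$$
This function is increasing, it satisfies $g(y)\geq\frac p2y^q$, and it is convex when $q\geq1$. Since $g'=2yg-py^{p-1}$, we also have
$$
g(M)-2\int_0^Myg(y)\,dy=\Gamma(1+p/2)-M^p .
$$
The total length of the steps that start at or below $y$ is $h(y)$, so the double sum in \eqref{eq:identity} equals
$$
M^2g(M)-\int_0^Mg'(y)h(y)\tilde h(y)\,dy=2\int_0^Myg(y)\,dy-\int_0^Mg'(y)\big(h(y)\tilde h(y)-y^2\big)\,dy .
$$
We have $h\tilde h\leq(h^2+\tilde h^2)/2$, and the two ladders have the same law, so \eqref{eq:identity} gives
\begin{equation}\label{eq:Delta}
EM^p+E\Delta\leq\Gamma(1+p/2),\qquad\Delta=Qg(M)-\int_0^Mg'(y)\big(h(y)^2-y^2\big)\,dy .
\end{equation}
In view of \eqref{eq:master}, it only remains to prove that
\begin{equation}\label{eq:goal}
E_0\Delta\geq p\,2^{-p}M^pJ_p(b)/\eta(p).
\end{equation}

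\subsection*{The case $p\geq3$}
Put $g_j=g(h_j)$. Integration by parts and convexity give
\begin{align*}
\int_{h_{j-1}}^{h_j}g'(y)(h_j^2-y^2)\,dy&=\int_{h_{j-1}}^{h_j}2y\,(g(y)-g_{j-1})\,dy\\
&\leq(h_jd_j-d_j^2/3)(g_j-g_{j-1}).
\end{align*}
With $Q_j=d_1^2+\cdots+d_j^2$ we have $h_jd_j=Q_j+\sum_{i<j}d_i(d_j-d_i)$. For $i<j$, exchanging the $i$th and $j$th steps leaves $h_j$ fixed, and the slope
$\ell(d)=(g(h_j)-g(h_j-d))/d$ is nonincreasing in $d$. Hence
$$
E_0\big[d_i(d_j-d_i)(g_j-g_{j-1})\big]=\tfrac12E_0\big[d_id_j(d_j-d_i)(\ell(d_j)-\ell(d_i))\big]\leq0 .
$$
Summation by parts gives $\sum Q_j(g_j-g_{j-1})=Qg(M)-\sum d_j^2g_{j-1}$, so
$$
E_0\Delta\geq E_0\sum_jd_j^2\,\frac{2g_{j-1}+g_j}3\geq\frac23E_0\sum_jd_j^2\,g\Big(\frac{h_{j-1}+h_j}2\Big)\geq\frac23\,Q\,g(M/2).
$$
The last step is Jensen's inequality, since the midpoint of any given step has mean $M/2$. Thus $E_0\Delta\geq\frac43\,p\,2^{-p}M^p\delta$.
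Now $J_p$ decreases and $\eta(p)$ increases with $p$, so Lemma \ref{lm:J} gives
$$
J_p(b)\leq\zeta(3)\delta=\tfrac43\eta(3)\delta\leq\tfrac43\eta(p)\delta,
$$
and \eqref{eq:goal} follows.

\subsection*{The case $2<p<3$}
Here $0<q<1$, and we replace convexity by a bound on $g'$. For $y>0$ we have
$$
\int_0^\infty\frac{e^{-s}\,ds}{y^2+s}=\int_0^\infty\frac{e^{-ty^2}dt}{1+t}\leq\int_0^\infty e^{-ty^2}\frac{1-e^{-t}}t\,dt
=\log\Big(1+\frac1{y^2}\Big)\leq\frac1{y\sqrt{1+y^2}} .
$$
Since $y(y^2+s)^{q/2-1}\leq(y/(y^2+s))^{1-q}$, Jensen's inequality gives $g'(y)\leq\frac{pq}2(1+y^2)^{-(1-q)/2}$.
Write $z=h(y)-y$ and $m=y+z/2$. Then $h(y)^2-y^2=2zm$, and $m^2\leq(1+y^2)(1+z^2/4)$, so
$$
g'(y)\big(h(y)^2-y^2\big)\leq\tfrac{pq}2\cdot2z\cdot(1+z^2/4)^{(1-q)/2}\,m^q .
$$
Choose the order of the steps at random, and then choose $y\in[0,M)$ with density $2z/Q$. The mean of $z^2$ is $\sum d_j^4/(2Q)\leq Q/2\leq1$.
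The mean of $m$ is $M/2+\sum d_j^3/(6Q)$, which is at most $(M/2)(1+\sqrt\delta/3)$. H\"older's inequality now gives
$$
E_0\Delta\geq p\,2^{1-p}M^p\,\delta F(\delta),\qquad F(\delta)=2^q-q\,(\sqrt5/2)^{1-q}\,(1+\sqrt\delta/3)^q .
$$
The function $F$ decreases, while on $[0,1]$ the derivative of $\delta F(\delta)$ is at least $2^q-3q/2>0$. Hence $\delta F(\delta)\geq\delta_0F(2/9)$.
By H\"older's inequality and Lemma \ref{lm:J} we also have
$$
J_p(b)\leq J_2(b)^{1-q}J_3(b)^q\leq2\eta(2)\big(\zeta(3)/\zeta(2)\big)^q\delta_0,
$$
so \eqref{eq:goal} reduces to the numerical inequality
\begin{equation}\label{eq:numeric}
F(2/9)\,\frac{\eta(2+q)}{\eta(2)}\geq\Big(\frac{\zeta(3)}{\zeta(2)}\Big)^q,\qquad0\leq q\leq1 .
\end{equation}

Three quadratic bounds settle this. First, the AM--GM inequality gives
$$
F(2/9)\geq(1+0.6931q+0.24q^2)-q(1.1181+0.04q)=1-0.425q+0.2q^2 .
$$
Second, $\eta'(2)=0.1013\ldots$, and for $p\geq2$ we have $\eta''(p)\geq-(\log2)^2/4$, because the terms $(\log k)^2k^{-p}$ of the alternating series for $\eta''$ decrease for $k\geq3$.
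Hence $\eta(2+q)/\eta(2)\geq1+0.12q-0.08q^2$. Third, the right side of \eqref{eq:numeric} is at most $e^{-0.313q}\leq1-0.313q+0.05q^2$.
The product of the first two bounds is at least $1-0.305q+0.069q^2$, so \eqref{eq:numeric} holds.

Together with Theorem \ref{th:two}, the two cases give our main result.

\begin{theorem}[Extremality of the Brownian Bridge]\label{th:p}
If $p\geq2$, and if $x_1,\ldots,x_n$ are real and have sum zero, then
$$
\frac1{n!}\sum_\sigma\max_{1\leq k\leq n}\Big|\sum_{i=1}^kx_{\sigma(i)}\Big|^p\leq2^{1-p/2}\,\Gamma(1+p/2)\,\eta(p)\Big(\sum_{i=1}^nx_i^2\Big)^{p/2},
$$
and no smaller constant works for all $n$.
\end{theorem}

\section{Unequal Barriers and the Range}\label{sec:range}

Lemma \ref{lm:reflect} also controls the range $M+N$, which is the largest absolute sum of consecutive terms. By inclusion--exclusion and the symmetry between $u$ and $v$,
\begin{align*}
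E(MN)&=\int_0^\infty\!\!\int_0^\infty P(M>u,\,N>v)\,du\,dv\\
&=2\int_0^\infty\!\!\int_0^\infty\big(E[\omega_{v,u}(M-u);M>u]-\varepsilon(u,v)\big)\,du\,dv\leq2EI,
\end{align*}
where $I$ is the area of the set of $(u,v)$ with $u<M$ at which $\omega_{v,u}(M-u)$ or $\omega_{v,u}(M-h(u))$ equals $1$. Thus $E(M+N)^2\leq2E(M^2+2I)$, and we claim that
\begin{equation}\label{eq:range}
M^2+2E_0I\leq\zeta(2)(M^2+Q).
\end{equation}

At any point of the set there is a $k\geq1$ for which $z=M-k(u+v)$ lies in $[0,h(u))$. In particular $u+v\leq M$, so $I\leq M^2/2$. Since $\frac{11}9\zeta(2)>2$, this proves \eqref{eq:range} when $\delta>2/9$.

When $\delta\leq2/9$, we change variables from $(u,v)$ to $(u,z)$ for each $k$. Then $|dv|=dz/k$, and the condition $v>0$ becomes $ku+z<M$. The part with $z<u$ is a triangle of area $M^2/(2k(k+1))$.
If $V_k$ is the area of $\{(u,z):0<u\leq z<h(u),\ ku+z<M\}$, we therefore have
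$$
I\leq\sum_{k\geq1}\frac1k\Big(\frac{M^2}{2k(k+1)}+V_k\Big)=\frac{\zeta(2)-1}2M^2+\sum_{k\geq1}\frac{V_k}k .
$$
The pairs $u\leq z$ that lie in a common ladder step have area $Q/2$, and reversal of the ladder sends $(u,z)$ to $(M-z,M-u)$. Hence $E_0V_k\leq E_0V_1=Q/4$.
Letting $\theta\to0$ in Lemma \ref{lm:lorden} gives $E_0h(u)-u\leq bM$ for almost every $u$, so we also have $E_0V_k\leq bM^2/(k+1)\leq3Q/(2(k+1))$.
We use the first bound for $k\leq4$ and the second for $k\geq5$ to get
$$
\sum_{k\geq1}\frac{E_0V_k}k\leq\Big(\frac{25}{48}+\frac3{10}\Big)Q\leq\frac{\zeta(2)}2\,Q .
$$
This proves \eqref{eq:range}, and \eqref{eq:square} gives $E(M+N)^2\leq\zeta(2)B$. The range of $W^\circ$ has second moment $\pi^2/6$ (Feller (1951)), so the bridge is again extremal.

\begin{proposition}[Sharp Range Inequality]\label{pr:range}
If $x_1,\ldots,x_n$ are real and have sum zero, then
$$
\frac1{n!}\sum_\sigma\max_{1\leq j\leq k\leq n}\Big|\sum_{i=j}^kx_{\sigma(i)}\Big|^2\leq\frac{\pi^2}6\sum_{i=1}^nx_i^2,
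$$
and no smaller constant works for all $n$.
\end{proposition}

\section{Random Signs and Catalan's Constant}\label{sec:signs}

We now drop the zero-sum condition and take $X_i=\pm x_{\sigma(i)}$, where the signs are fair, independent, and independent of $\sigma$. By continuity we may assume that no nonempty signed
subset sums to zero. Permuting the rising blocks still preserves the law of the walk, so Lemma \ref{lm:lorden} still applies to the ladder.

Here Kingman's argument supplies the analog of \eqref{eq:square}. The variables $R_k=\max_{j\leq k}S_j-S_k$ satisfy $R_k=\max(R_{k-1}-X_k,0)$, and the negative parts that are discarded are the ladder steps.
Squaring and summing gives $ER_n^2=B-EQ$. By reversal and symmetry $R_n$ has the law of $M$, so $E(M^2+Q)=B$.

Let $\chi$ be the indicator of $[1,3)\cup[5,7)\cup\cdots$, so that $\chi(y)+\chi(y-2)=1$ for $y\geq1$. On $A_{\lambda,\lambda}$, change the signs of all summands after $\tau$. The greatest depth from time $\tau$ onward
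becomes $M-2h(\lambda)$, and the argument of Section \ref{sec:reflect} gives
$$
P(K>\lambda)=2E\chi\Big(\frac M\lambda\Big)+2E\Big[\chi\Big(\frac{M-2\lambda}\lambda\Big)-\chi\Big(\frac{M-2h(\lambda)}\lambda\Big);A_{\lambda,\lambda}\Big].
$$
We have $\int_0^\infty2\lambda\chi(M/\lambda)\,d\lambda=GM^2$, where $G=1-3^{-2}+5^{-2}-\cdots=0.9159\ldots$ is Catalan's constant.

The difference in the last term can be positive only if, for some $k\in\{3,7,11,\ldots\}$, the number $t=(M-k\lambda)/2$ is nonnegative and $h(\lambda)>\lambda+t$.
Then $t\leq T$, where $T=\min(T_{2/k}(M/k),M/2)$, and the integral of $2\lambda$ over such $\lambda$ is at most $4T(M-T)/k^2$.
This has conditional mean at most $4Q/k^2$. For $Q\leq M^2/4$ that follows from Jensen's inequality and Lemma \ref{lm:lorden}, with $\Lambda$ the smaller root of $\Lambda(M-\Lambda)=Q$, and for $Q>M^2/4$ it is trivial.
Since $4(3^{-2}+7^{-2}+\cdots)=\pi^2/4-2G<G$, we get $EK^2\leq2G\,E(M^2+Q)=2GB$.

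A sequence of independent, identically distributed, symmetric variables has exactly this form once we condition on its unordered absolute values. For Brownian motion one has
$E\sup_{t\leq1}W_t^2=2G$, so simple random walk shows that the constant cannot be lowered.

\begin{proposition}[Sharp $L^2$ Maximal Inequality for Symmetric Walks]\label{pr:signs}
If $X_1,\ldots,X_n$ are independent, identically distributed, symmetric, and square integrable, then
$$
E\max_{1\leq k\leq n}S_k^2\leq2G\,ES_n^2 ,
$$
and no constant smaller than $2G=1.8319\ldots$ works for all $n$. The same inequality holds for fixed real numbers taken in uniformly random order with independent fair signs.
\end{proposition}

Doob's inequality gives the constant $4$ here, and L\'evy's inequality gives $2$. Graversen and Peskir (1998) conjectured that Brownian motion is extremal for random signs with the coefficients in any
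\emph{fixed} order, and Peskir (preprint) showed that this fails for $p$ near $1$. Proposition \ref{pr:signs} proves the conjectured bound for $p=2$ on average over the order. It does not decide the question for a fixed order.

\section{Consequences and Remaining Questions}

Since the maximum of a sum is at most the sum of the maxima, Theorem \ref{th:two} and Proposition \ref{pr:range} hold with the same constants for zero-sum vectors in a Hilbert space.
In Garsia's original setting, let $f=\sum_{i=1}^nc_i\phi_i$ with orthonormal $\phi_i$. Applying Theorem \ref{th:two} pointwise to the numbers $c_i\phi_i-f/n$ gives
$$
\frac1{n!}\sum_\sigma\int\max_{1\leq k\leq n}\Big|\sum_{i=1}^kc_{\sigma(i)}\phi_{\sigma(i)}-\frac knf\Big|^2\leq\frac{\pi^2}{12}\sum_{i=1}^n|c_i|^2,
$$
and Rademacher functions with equal coefficients show that the constant is best possible. A good permutation must in general depend on the coefficients, as Lewko (2026) has shown.

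There is also a statistical reading. For two samples of sizes $m$ and $m'$ from one continuous distribution, the Kolmogorov--Smirnov distance has the law of $K$ for the population with
$m$ values $1/m$ and $m'$ values $-1/m'$. Thus, for all sample sizes, every moment of order $p\geq2$ of the normalized statistic is bounded by its limiting value.
Similarly, for independent uniform variables $U_i$, real weights $c_i$, and $p\geq2$,
$$
E\sup_{0\leq t\leq1}\Big|\sum_{i=1}^nc_i\big(\mathbf 1\{U_i\leq t\}-t\big)\Big|^p\leq\kappa_p\Big(\sum_{i=1}^nc_i^2\Big)^{p/2}.
$$
To see this, append $m$ copies of $-\sum c_i/m$ at further uniform times, apply Theorem \ref{th:p}, and let $m\to\infty$ with the help of the Glivenko--Cantelli theorem and Fatou's lemma.

Several questions are left open. We have no sharp result for $p<2$. In \eqref{eq:bad} we discarded the negative errors, and for $p$ near $1$ one can no longer afford to do so.
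We do not know whether symmetry can be replaced by a zero mean in Proposition \ref{pr:signs}; in that case the constant $2$ follows from Choi and Klass (1997).
Finally, there is Garsia's inequality for the weighted sums $\sum_{i\leq k}a_ix_{\sigma(i)}$, which Pozdnyakov and Steele also treat. Unequal weights destroy the exchangeability of the ladder steps, so the
best constant in that inequality seems to call for a further idea.

\end{document}
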